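\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\bf MINIMAX AND BIAS-REDUCED EXTREME QUANTILE ESTIMATORS OF WEIBULL TAIL-DISTRIBUTIONS UNDER MULTIPLICATIVE ERRORS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip3ex
\noindent{\bf Abstract.} {\it A positive variable with Weibull tail-coefficient $\theta$ is sampled $n$ times, and each value is multiplied by an independent log-normal error with fixed parameter $\sigma$. The observations then no longer have a Weibull tail. For known $\sigma$, and under a von Mises-type bound on the slowly varying function, we find the asymptotic minimax error for the extreme quantiles of the unobserved variable, including its constant. The error is that of an extrapolation from the exceedance probability $\exp\{-(\kappa\theta/\sigma)^{1/2}(\log n)^{3/4}\}$, where $\kappa\in[2/3,4/3]$ is a universal number defined by an obstacle problem. An estimator which does not use the von Mises bound attains this error within any prescribed factor larger than one. Under a second-order condition with negative index, a bias-reduced version has an error of smaller order at each fixed distribution. Given an upper bound on $\theta$, the minimax rate remains attainable when only an upper bound on $\sigma$ is known, and a rate of convergence is obtained for every known error distribution.}

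\section{Introduction}

Consider independent positive random variables $X_1,\dots,X_n$ with a common Weibull tail-distribution $F$:
\begin{equation}\label{model}
1-F=\exp(-H),\qquad H^{-1}(t):=\inf\{x:H(x)\ge t\}=t^\theta\ell(t),
\end{equation}
with $\theta>0$ and $\ell$ slowly varying. The level exceeded with probability $p$ is $x_p=H^{-1}(\log(1/p))$. We call $\log(1/p)$ its {\it depth}, and write
$$q=\log H^{-1},\qquad b(t)=\frac{t\ell'(t)}{\ell(t)}=tq'(t)-\theta,\qquad K_\rho(\tau)=\int_1^\tau s^{\rho-1}ds,\qquad L=\log n.$$
The sample reaches the depth $L$. Deeper quantiles are estimated by extrapolating from an upper order statistic, see Gardes and Girard (2005), de Valk (2016) and El Methni and Girard (2022). When $|b|$ is regularly varying with index $\rho<0$, Diebolt et al.\ (2008) correct the extrapolation with an estimate of $b$:
\begin{equation}\label{DGGG}
X_{n-k_n+1,n}\;\tau^{\widehat\theta}\exp\big(\widehat b\,K_{\widehat\rho}(\tau)\big),\qquad \tau=\log(1/p)/\log(n/k_n).
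\end{equation}
They obtain an error of order $b(L)$ for $p=n^{-c}$, $c>1$, and study the return levels of a river.

River discharges, like many of the quantities to which (\ref{model}) is applied, are only known up to a relative error (Potter and Walker, 1981). We therefore suppose that the data are
\begin{equation}\label{obs}
Y_i=X_iU_i,\qquad i=1,\dots,n,
\end{equation}
where the $U_i>0$ are i.i.d.\ and independent of the $X_i$. Except in Section~\ref{other}, $\log U_i$ is ${\cal N}(0,\sigma^2)$ with $\sigma>0$ fixed and known. However small $\sigma$ is, $\mathbb P(Y>y)\ge\mathbb P(X>1)\mathbb P(U>y)$, so $Y$ has no Weibull tail and the theory of (\ref{DGGG}) does not apply. We ask how deep into the tail of $X$ such data reach, and whether bias reduction is still possible. Uniform results are stated over the following class.

\medskip\noindent{\bf The class $\cF$.} {\it Fix a compact interval $\Theta\subset(0,\infty)$ with nonempty interior, a constant $A\ge1$, and a nonincreasing function $\bar b:[1,\infty)\to(0,\infty)$ which tends to $0$ and is regularly varying with index $\rho\le0$. A distribution on $(0,\infty)$ belongs to $\cF$ if (\ref{model}) holds with $\theta\in\Theta$, $|\log\ell(A)|\le A$, and $\ell$ is locally absolutely continuous on $[A,\infty)$ with $|b|\le\bar b$ almost everywhere there.}

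\medskip
Since (\ref{obs}) multiplies moments, it is natural to use
$$M_G(z)=\int s^z\,dG(s),\qquad \Lambda_G(x)=\frac1x\log M_G(x),\qquad \widehat M_n(z)=\frac1n\sum_{i=1}^nY_i^z .$$
The unbiased estimator $e^{-\sigma^2z^2/2}\widehat M_n(z)$ of $M_F(z)$ is accurate only for $|z|=O(\sqrt L)$, and a moment of order $x$ reflects depths near $\theta x$. This suggests that the data stop at a depth of order $\sqrt L$. We show that they reach much further, namely to
\begin{equation}\label{depth}
D_n=D_n(\theta)=\Big(\frac{\kappa\theta}{\sigma}\Big)^{1/2}(\log n)^{3/4}.
\end{equation}
Here
\begin{equation}\label{kappa}
\kappa=\pi\,\inf_v\ \liminf_{x\to+\infty}\,x\,v(x),
\end{equation}
where $v$ ranges over the nonnegative superharmonic functions on $\{\re z>0\}$ such that $v(z)\ge(1-|z|^2)/2$. We have no closed form for $\kappa$; the appendix shows that $2/3\le\kappa\le4/3$. For quantiles deeper than $D_n$ by a fixed factor, the minimax error on $\log x_p$ over $\cF$ turns out to be equivalent to
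\begin{equation}\label{rate}
r_n(p)=\int_{D_n}^{\log(1/p)}\big(\bar b(D_n)+\bar b(t)\big)\frac{dt}t .
\end{equation}

Earlier work on measurement errors has other targets. Hall and Lahiri (2008) and Dattner et al.\ (2016) estimate quantiles under additive errors. Belomestny and Goldenshluger (2020) and Brenner Miguel et al.\ (2021) estimate the density in model (\ref{obs}). For extremes, Goldenshluger and Tsybakov (2004), Leng et al.\ (2019) and Qi (2026) consider distributions with a finite endpoint, Morozov (2023) lets the errors vanish asymptotically, and Yue et al.\ (2026) develop inference for earthquake magnitudes with additive Gaussian errors. The closest mathematical result known to us is due to Carpentier et al.\ (2021). They estimate the smallest mean in a Gaussian sequence when a proportion $\varpi\le1/2$ of the means equal it, and find the rate $\log^2(1/\varpi)/L^{3/2}$ up to constants. This is of order one when $\log(1/\varpi)$ is of order $L^{3/4}$, so the exponent $3/4$ is implicit in their work. Our problem has neither an endpoint nor an atom, and we obtain the constant.

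The proofs borrow three general ideas. The duality between estimation and two-point testing comes from Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with complex analysis for mixtures. Locating the maximum of a weighted analytic function by potential theory follows Mhaskar and Saff (1985). Choosing the most regular element of a confidence set goes back to Donoho (1988).

\medskip
We now construct the estimators. Let $\cC_n$ be the set of distributions $G$ on $(0,\infty)$ such that $\Lambda_G(L)\le\log^2L$ and
\begin{equation}\label{conf}
\big|M_G(z)e^{\sigma^2z^2/2}-\widehat M_n(z)\big|\le n^{-1/2}\exp\big\{\sigma^2(\re z)^2+L^{2/3}\big\}
\end{equation}
whenever $\re z\ge1$ and $|z-1|\le\sqrt L/\sigma$. Denote by $H_G$ and $q_G$ the functions $H$ and $q$ attached to $G$. First, take any $G_0\in\cC_n$ and estimate the depth by
$$\widehat d=D_n\Big(\big\{q_{G_0}(2L^{7/10})-q_{G_0}(L^{7/10})\big\}/\log2\Big).$$
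Second, let $\Omega(G)$ be the difference between the supremum and the infimum of the slopes
$$\frac{q_G(t')-q_G(t)}{\log t'-\log t},\qquad \widehat d/8\le t<t'\le\widehat d .$$
Choose $\widehat G\in\cC_n$ minimizing $\Omega$ up to $1/n$, and put $\widehat q=q_{\widehat G}$. This is the straightest Weibull plot compatible with the data. Third, for a fixed $\eta\in(0,1)$ and $\widehat\tau=\log(1/p)/\widehat d$, define
$$\widetilde\theta_n=\frac{\widehat q(\widehat d\,)-\widehat q(e^{-\eta}\widehat d\,)}{\eta},\qquad \widetilde x_p=e^{\widehat q(\widehat d\,)}\;\widehat\tau^{\,\widetilde\theta_n}.$$
The counterpart of (\ref{DGGG}) is
$$\widehat x_p=e^{\widehat q(\widehat d\,)}\;\widehat\tau^{\,\widehat\theta_n}\exp\big(\widehat b_nK_{\widehat\rho_n}(\widehat\tau)\big),$$
where $(\widehat\theta_n,\widehat b_n,\widehat\rho_n)$ solves
\begin{equation}\label{interp}
\widehat q(s\widehat d\,)-\widehat q(\widehat d\,)=\widehat\theta_n\log s+\widehat b_nK_{\widehat\rho_n}(s),\qquad s=1/2,\ 1/4,\ 1/8.
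\end{equation}
Undefined estimators are set to $1$. Our results hold however the choices above are made. They can be made measurable by rounding each $\log Y_i$ to a multiple of $1/n$, which changes $\widehat M_n(z)$ by the negligible amount $O(|z|/n)\widehat M_n(\re z)$.

Section~\ref{main} gives the properties of these estimators and the matching lower bound. Section~\ref{other} deals with an unknown $\sigma$ and with other error distributions. The proofs are in Section~\ref{proofs}, and the appendix concerns $\kappa$.

\section{Minimax and bias-reduced extreme quantile estimators}\label{main}

Throughout this section the errors are log-normal with known $\sigma>0$. We begin with $\widetilde x_p$, whose construction does not involve $\Theta$, $A$ or $\bar b$.

\begin{theo}\label{upper}
Let $\tau_0>1$ and $\varepsilon>0$. With probability tending to one, uniformly in $F\in\cF$,
$$|\widetilde\theta_n-\theta|\le(e^{\eta|\rho|}+\varepsilon)\,\bar b(D_n)\quad\mbox{and}\quad|\log\widetilde x_p-\log x_p|\le(e^{\eta|\rho|}+\varepsilon)\,r_n(p)$$
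for all $p$ such that $\log(1/p)\ge\tau_0D_n$.
\end{theo}

The factor $e^{\eta|\rho|}$ is as close to one as we wish. No estimator achieves a factor smaller than one.

\begin{theo}\label{lower}
Let $\theta$ be interior to $\Theta$, let $\varepsilon>0$, and suppose that $\liminf\log(1/p_n)/D_n>1$. There exist $F_n^+,F_n^-\in\cF$, with coefficients $\theta_n^\pm\to\theta$ and quantiles $x_p^\pm$, such that
\begin{description}
\item[(i)] the total variation distance between the two laws of $(Y_1,\dots,Y_n)$ tends to $0$;
\item[(ii)] for large $n$, $\theta_n^+-\theta_n^-\ge2(1-\varepsilon)\bar b(D_n)$ and $\log x^+_{p_n}-\log x^-_{p_n}\ge2(1-\varepsilon)r_n(p_n)$.
\end{description}
Hence, under $F_n^+$ or $F_n^-$, any estimator of $\log x_{p_n}$ errs by at least $(1-\varepsilon)r_n(p_n)$ with probability at least $1/2-o(1)$. The same holds for $\theta$, with $\bar b(D_n)$ in place of $r_n(p_n)$.
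\end{theo}

Thus $r_n(p_n)$ is asymptotically the smallest error that can be guaranteed at any fixed confidence level in $(1/2,1)$. This is what we call the minimax error. Evaluating (\ref{rate}) gives the next result.

\begin{coro}
Let $p_n\le1/n$.
\begin{description}
\item[(i)] There is an estimator whose ratio to $x_{p_n}$ tends to one in probability, uniformly over $\cF$, if and only if $\bar b((\log n)^{3/4})\log\log(1/p_n)\to0$.
\item[(ii)] If $\bar b(t)=b_0t^\rho$ with $\rho<0$, and $p_n=n^{-c}$ with $c\ge1$, the minimax error on $\log x_{p_n}$ is equivalent to
$$\frac{b_0}4\Big(\frac{\kappa\theta}\sigma\Big)^{\rho/2}(\log n)^{3\rho/4}\log\log n.$$
\end{description}
\end{coro}

For a fixed distribution satisfying a second-order condition, the leading error term can be removed. The assumption below is the differential form of the condition $(R_\ell(b,\rho))$ of Diebolt et al.\ (2008).

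\begin{theo}\label{reduced}
Suppose (\ref{model}) holds, $\ell$ is ultimately locally absolutely continuous, $b$ is ultimately of constant sign, and $|b|$ is regularly varying with index $\rho<0$. Then, in probability,
$$\widehat\rho_n\to\rho,\qquad\frac{\widehat b_n}{b(D_n)}\to1,\qquad\frac{\widehat\theta_n-\theta}{b(D_n)}\to0,$$
and, for every $\tau_0>1$,
$$\sup_{p:\,\log(1/p)\ge\tau_0D_n}\ \frac{|\log\widehat x_p-\log x_p|}{|b(D_n)|\,\log\{\log(1/p)/D_n\}}\to0.$$
\end{theo}

Neither an external estimator of $\rho$ nor the condition $t|b(t)|\to\infty$ is required.

\begin{Remark}
The distributions in Theorem~\ref{lower} are perturbations of an exact Weibull law, and the proof uses the mass of this law near the origin. The lower bound is not claimed when $X$ is known to be bounded away from zero. All our results are asymptotic: we do not study the computation of $\widehat G$ or its finite sample behavior.
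\end{Remark}

\section{Unknown variance and other error distributions}\label{other}

We consider two further situations.
\begin{description}
\item[(a)] $U$ has an arbitrary known law on $(0,\infty)$. We choose $T_n\le L$ with $\liminf T_n>0$ and $|\mathbb EU^{iy}|\ge n^{-1/4}$ for $|y|\le T_n$. A small constant $T_n$ is always possible.
\item[(b)] $\log U$ is ${\cal N}(0,\sigma^2)$, and it is only known that $0\le\sigma\le\sigma_1$. We put $T_n=\sqrt{L/2}/\sigma_1$.
\end{description}
Let $\theta_1\ge\max\Theta$ be given. Take any distribution $G$ on $(0,\infty)$ with finite moments of all positive orders, and any error $U'$ allowed by (a) or (b) respectively, such that
\begin{equation}\label{conf2}
\sup_{x\ge L^{1/4}}\{\Lambda_G(2x)-\Lambda_G(x)\}\le\theta_1,\qquad
\frac1{2T_n}\int_{-T_n}^{T_n}\big|M_G(iy)\,\mathbb E(U')^{iy}-\widehat M_n(iy)\big|\,dy\le n^{-2/5}.
\end{equation}
Put $d_n=c_1\sqrt{T_nL}$ and $\gamma_\theta(x)=x^{-1}\log\Gamma(1+\theta x)$. Let $(\check\theta_n,\check\ell_n,\check s_n)$ solve
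\begin{equation}\label{fit}
\Lambda_G(x)=\gamma_{\check\theta_n}(x)+\log\check\ell_n+\check s_nx,\qquad x=d_n,\ 2d_n,\ 4d_n,
\end{equation}
and set $\check x_p=\check\ell_n(\log(1/p))^{\check\theta_n}$. The last term in (\ref{fit}) absorbs a wrong value of $\sigma$, which acts like a bias term with index $+1$.

\begin{theo}\label{general}
Suppose (a) or (b) holds and $c_1>0$ is small enough, depending on $\theta_1$ only. There is a constant $C$ such that, with probability tending to one, uniformly in $F\in\cF$ and, in case (b), in $\sigma$,
$$|\check\theta_n-\theta|\le C\,\bar b(d_n)\quad\mbox{and}\quad|\log\check x_p-\log x_p|\le C\,\bar b(d_n)\Big(1+\log\frac{\log(1/p)}{d_n}\Big)$$
for all $p\le e^{-d_n}$.
\end{theo}

In case (b), $d_n$ is of order $L^{3/4}$, so the rate is minimax by Theorem~\ref{lower}. We do not determine the constant in this case. If $|\mathbb EU^{iy}|\ge ce^{-C|y|}$, one may take $d_n$ of order $L$. The rate, for $\theta$ and for $p\le n^{-3}$, could then not be improved even with error-free data: the two laws (\ref{pair}) below, taken with $d=2L$, differ by at most $n^{-2}$ in total variation. Table~\ref{tab} summarizes these cases.

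\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Error distribution & Order of the depth & Optimal order\\
\hline
Gamma, Weibull, Beta, Pareto (known) & $\log n$ & yes\\
Log-normal, $\sigma$ known or bounded & $(\log n)^{3/4}$ & yes\\
Any known law & at least $(\log n)^{1/2}$ & not examined\\
\hline
\end{tabular}
\caption{Depth from which the extrapolation starts}\label{tab}
\end{table}

\section{Proofs}\label{proofs}

The letters $c,C$ denote positive constants which may change from line to line, and $z=x+iy$. Statements that are uniform over $\cF$ are proved along an arbitrary sequence $F=F_n\in\cF$. After extracting a subsequence, its coefficients converge, and we denote the reciprocal of the limit by $\alpha$. If $d\to\infty$ and $a=q(d)$, integrating $tq'(t)=\theta+b(t)$ gives $a\sim\theta\log d$ and, for every $C$,
\begin{equation}\label{RV}
\sup_{w\le C}\big|H(e^{a+w})/d-e^{\alpha w}\big|\to0,\qquad H(e^{a+w})\ge d\,e^{\alpha_nw}\quad(w\ge0),
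\end{equation}
with $\alpha_n\to\alpha$. We put
$$m_n=\frac{\kappa L^{3/2}}{\pi\sigma},\qquad\mbox{so that}\qquad D_n=\sqrt{\pi\theta m_n}.$$
Since $\re\sqrt w=\{(|w|+\re w)/2\}^{1/2}$, we have
\begin{equation}\label{sqrt}
\re\sqrt w\le\re\sqrt{w+s}\le\re\sqrt w+\sqrt s\qquad(w\in\mathbb C,\ s\ge0).
\end{equation}
Both the upper and the lower bound rest on the function
$$\Psi(w)=\frac{2\alpha^{3/2}}{\sqrt\pi}\int_{-\infty}^0\re\sqrt{w-s}\;e^{\alpha s}\,ds .$$
It is continuous on $\mathbb C$ and harmonic off $(-\infty,0]$, and its mixing measure has mass $2\sqrt{\alpha/\pi}$. For real $w$, the same expression with the integral over all of $\mathbb R$ equals $e^{\alpha w}$. Therefore
\begin{equation}\label{Psi}
\Psi(w)=e^{\alpha w}\ \ (w\le0),\qquad\Psi(w)<e^{\alpha w}\ \ (w>0),\qquad 0\le\Psi(w)-2\sqrt{\alpha/\pi}\,\re\sqrt w\le C\ \ (w\in\mathbb C).
\end{equation}

\begin{lem}\label{moments}
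Uniformly in $F\in\cF$:
\begin{description}
\item[(i)] $\Lambda_F(x)=\gamma_\theta(x)+\log\ell(d)+O(\bar b(d))$ for $d\le x\le4d$, as $d\to\infty$;
\item[(ii)] for log-normal errors with known $\sigma$, $\mathbb P(F\in\cC_n)\to1$.
\end{description}
\end{lem}

\noindent{\bf Proof.} (i) We have $M_F(x)=\int_0^\infty H^{-1}(t)^xe^{-t}dt\ge H^{-1}(d)^xe^{-d}$. Fix $C$ large. For large $d$, the ratio $(H^{-1}(t)/H^{-1}(d))^x$ is at most $C^{-\theta d/2}$ when $t\le d/C$, and at most $(t/d)^{8\theta d}\le e^{t/2}$ when $t\ge Cd$. Hence $[d/C,Cd]$ carries all but a fraction $O(e^{-d})$ of the integral. The same is true of $\Gamma(1+\theta x)$, which corresponds to $\ell=1$. On this interval, $\log\ell(t)=\log\ell(d)+O(\bar b(d))$, and (i) follows.

(ii) By (i), $\Lambda_F(L)=O(\log L)$. Let $E(z)=\widehat M_n(z)-M_F(z)e^{\sigma^2z^2/2}$. Since $\Lambda_F$ is nondecreasing, for $0<2x\le L$,
$$\mathbb E|E(z)|\le n^{-1/2}(\mathbb EY^{2x})^{1/2}\le n^{-1/2}\exp(\sigma^2x^2+x\log^2L).$$
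By the mean value property on unit discs, the supremum of $e^{-\sigma^2x^2}|E(z)|$ over the region in (\ref{conf}) is at most $e^{C\sqrt L}$ times its integral over $\{x>0,\ |z|\le2+\sqrt L/\sigma\}$. Its expectation is therefore at most $n^{-1/2}\exp(C\sqrt L\log^2L)$. Markov's inequality concludes. \cqfd

The main step for the upper bound shows that every element of $\cC_n$, however irregular, almost crosses $F$ near each depth below $D_n$. Put $\epsilon_n=e^{-\sqrt L}$.

\begin{prop}\label{cross}
Let $F=F_n\in\cF$ and $G=G_n$ both belong to $\cC_n$. Let $d/L^{2/3}\to\infty$, $\limsup d/D_n<1$ and $\xi>0$. For large $n$, there exist $t,t'\in[e^{-\xi}d,e^\xi d]$ such that
$$q_G(t)\le q(t)+\epsilon_n\qquad\mbox{and}\qquad q_G(t')\ge q(t')-\epsilon_n.$$
\end{prop}

\noindent{\bf Proof.} {\it Step 1: analytic continuation.} Let $S=\log^2L+2$ and $s_F(w)=(1-F(e^w))\mathbf 1_{w<S}$, and define $s_G$ likewise. Put $\Delta=s_F-s_G$ and $\Delta^*(z)=\int e^{zw}\Delta(w)dw$. Then $|\Delta^*(z)|\le e^{Sx}$ for $x\ge1$.

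Without the truncation, $\Delta^*(z)$ would equal $(M_F(z)-M_G(z))/z$. By Markov's inequality, both survival functions at $e^w$ are at most $e^{L(S-2-w)}$, so the truncation changes $\Delta^*$ by at most $1/n$ on the region in (\ref{conf}). On that region, therefore,
$$|\Delta^*(z)|\le n^{-1/2+o(1)}e^{\sigma^2|z|^2/2}.$$
Fix $\varepsilon\in(0,1)$ and put $L'=(1-\varepsilon)L$. Unless $\Delta^*\equiv0$, the function
$$v(\zeta)=-\frac1{L'}\log\big|e^{-Sz}\Delta^*(z)\big|,\qquad z=1+\zeta\sqrt{L'}/\sigma,$$
is admissible in (\ref{kappa}) for large $n$. Let $\lambda=L^{3/5}$. Lemma~\ref{obstacle}(ii) in the appendix shows that, for each $c_2<1$ and large $n$,
\begin{equation}\label{dipole}
|\Delta^*(z)|\le\exp\{Sx-c_2m_n\re(1/z)\}\qquad(x\ge\lambda/2).
\end{equation}

{\it Step 2: test functions.} Let $a=q(d)$, $0<c_0<c_2<1$ and $u_0=2\sqrt{c_0m_n}$. Let $R=L^{7/10}$ and let $\mathcal L$ be the boundary of $\{\re(1/z)\ge1/R,\ x\ge\lambda/2\}$. This contour consists of a circular arc and a chord, and it surrounds $\lambda$. The series $I_0(u\sqrt w)=\sum_j(u^2w/4)^j/j!^2$ and the residue theorem give
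$$\int I_0(u\sqrt w)\,e^{\lambda w}\Delta(a+w)\,dw=\frac1{2\pi i}\oint_{\mathcal L} e^{-az}\Delta^*(z)\exp\Big\{\frac{u^2}{4(z-\lambda)}\Big\}\frac{dz}{z-\lambda}.$$
On the chord, $\re(1/(z-\lambda))<0$. On the arc, $|z|^2=Rx$ and
$$\re\frac1{z-\lambda}=\frac{x-\lambda}{(R-2\lambda)x+\lambda^2}\le\frac1{R-2\lambda}.$$
Moreover $a\ge0$, and $|z-\lambda|\ge\lambda/2$ on $\mathcal L$. By (\ref{dipole}), for $0\le u\le u_0$ the integral is bounded in modulus by
$$\frac{CR}\lambda\exp\Big\{SR-\frac{c_2m_n}R+\frac{c_0m_n}{R-2\lambda}\Big\}\le\exp(-cL^{4/5}).$$
Now let $\psi$ be an entire function with
\begin{equation}\label{type}
|\psi(w)|\le e^{CL^{3/4}}(1+|w|)^{-2}\exp(u_0\re\sqrt w).
\end{equation}
The odd function $s\mapsto s\psi(-s^2)$ has exponential type at most $u_0$, and is bounded and integrable on $\mathbb R$. By the Paley--Wiener theorem,
$$\psi(w)=\int_0^{u_0}\omega(u)\frac{\sinh(u\sqrt w)}{\sqrt w}\,du,\qquad|\omega|\le e^{CL^{3/4}}.$$
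Termwise integration gives $\sinh(u\sqrt w)/\sqrt w=u\int_0^{\pi/2}I_0(u\sqrt w\sin\varphi)\sin\varphi\,d\varphi$. Consequently,
\begin{equation}\label{small}
\Big|\int\psi(w)e^{\lambda w}\Delta(a+w)\,dw\Big|\le\exp(-cL^{4/5}).
\end{equation}

{\it Step 3: localization.} Fix $h\in(0,1)$ with $2\alpha h<\xi$. By (\ref{Psi}), for small $\varepsilon>0$ the function $\Psi(w)+\varepsilon\sqrt{(w+1)_+}-e^{\alpha w}$ equals $\varepsilon$ at $0$, and its supremum over real $|w|\ge h$ is smaller than $\varepsilon$. By (\ref{sqrt}), a fine discretization of the mixing measure changes $\Psi$ uniformly little. We thus obtain finitely many $s_i\le0$ and $a_i>0$, independent of $n$, such that $\sum a_i=2\sqrt{\alpha/\pi}+\varepsilon$ and
$$\Phi(w):=\sum_ia_i\sqrt{(w-s_i)_+}-e^{\alpha w}\qquad\mbox{satisfies}\qquad\sup_{|w|\ge h}\Phi(w)<\Phi(0).$$
With $j=\lceil L^{2/3}\rceil$, define
$$\psi(w)=\Big(\frac{\sinh\sqrt w}{\sqrt w}\Big)^{4j+4}\prod_i\cosh^2\Big(\frac{da_i}2\sqrt{w-s_i}\Big),\qquad\chi(w)=\Big(\frac w{2h}\Big)^{2j}.$$
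These functions are entire and nonnegative on $\mathbb R$. Note that $j+\lambda=o(d)$ and $|\sinh\sqrt w/\sqrt w|\le Ce^{\re\sqrt w}(1+|w|)^{-1/2}$. Since $2\sqrt{\alpha/\pi}\,D_n\sim2\sqrt{m_n}$ and $\limsup d/D_n<1$, both $\psi$ and $\chi\psi$ satisfy (\ref{type}) when $\varepsilon$ is small and $c_0$ is close to $1$.

Let $\nu_F(dw)=\psi(w)e^{\lambda w}s_F(a+w)dw$, with total mass $N$, and define $\nu_G$ likewise. On $\mathbb R$, the product over $i$ is at most $\exp\{d\sum a_i\sqrt{(w-s_i)_+}\}$. For $w\ge0$, it is at least a constant times this bound. Hence (\ref{RV}) gives
$$N\ge e^{d(\Phi(0)-o(1))},\qquad\int_{|w|\ge h}(1+\chi)\,d\nu_F\le e^{-cd}N.$$
As $\chi\le4^{-j}$ on $[-h,h]$, we get $\int\chi\,d\nu_F=O(4^{-j}N)$. By (\ref{small}), $\nu_G$ has mass $N(1+O(4^{-j}))$ and $\int\chi\,d\nu_G=O(4^{-j}N)$. Since $\chi\ge1$ outside $I=[-2h,2h]$, both $\nu_F(I)$ and $\nu_G(I)$ equal $N(1+O(4^{-j}))$.

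There are therefore $w,w'\in I$ and $0<\delta=O(4^{-j})$ such that
$$H_G(e^{a+w})\ge t:=H(e^{a+w})-\delta,\qquad H_G(e^{a+w'})<t':=H(e^{a+w'})+\delta.$$
It follows that $q_G(t)\le a+w=q(t+\delta)$ and $q_G(t')\ge a+w'=q(t'-\delta)$. By (\ref{RV}), $t$ and $t'$ lie in the required interval. Finally, $q'$ is bounded near $d$ and $\delta=o(\epsilon_n)$. \cqfd

\noindent{\bf Proof of Theorem~\ref{upper}.} By Lemma~\ref{moments}(ii), we may argue on the event $\{F\in\cC_n\}$. Let $d=L^{7/10}$ or $d=2L^{7/10}$. Proposition~\ref{cross} at the depths $e^{\pm\xi}d$ and the monotonicity of quantile functions give
$$q(e^{-2\xi}d)-\epsilon_n\le q_{G_0}(d)\le q(e^{2\xi}d)+\epsilon_n.$$
Since $\xi$ is arbitrary, $q_{G_0}(d)-q(d)\to0$, and so $\widehat d/D_n\to1$.

Put $u(s)=\widehat q(e^s\widehat d\,)-q(e^s\widehat d\,)$ on $[-\log8,0]$. The slopes of the chords of $u$ lie in an interval of length at most $\Omega(\widehat G)+\Omega(F)\le2\Omega(F)+1/n$. In particular, $u$ is continuous. By Proposition~\ref{cross} and the intermediate value theorem, each fixed open subinterval eventually contains a point where $|u|\le\epsilon_n$. Two such points at distance at least one give a chord with slope at most $2\epsilon_n$ in modulus. Thus $u$ is Lipschitz with constant $2\Omega(F)+1/n+2\epsilon_n$. Using an arbitrarily fine fixed partition, we conclude that
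\begin{equation}\label{recover}
\sup_{[\widehat d/8,\,\widehat d\,]}|\widehat q-q|\le o(1)\operatorname*{ess\,sup}_{[\widehat d/8,\,\widehat d\,]}|b|+2\epsilon_n .
\end{equation}
The right-hand side is $o(\bar b(D_n))$. Hence
$$|\widetilde\theta_n-\theta|\le\bar b(e^{-\eta}\widehat d\,)+o(\bar b(D_n))=(e^{\eta|\rho|}+o(1))\,\bar b(D_n).$$
It remains to write
$$\log\widetilde x_p-\log x_p=u(0)+\int_{\widehat d}^{\log(1/p)}\big(\widetilde\theta_n-\theta-b(t)\big)\frac{dt}t.$$
Replacing $\widehat d$ by $D_n$ costs $o(\bar b(D_n))$, whereas $r_n(p)\ge\bar b(D_n)\log\tau_0$. \cqfd

\noindent{\bf Proof of Theorem~\ref{lower}.} Here $\alpha=1/\theta$. Fix a small $\varepsilon>0$ and put
$$m=(1+\varepsilon)^2m_n,\qquad D=\sqrt{\pi\theta m}=(1+\varepsilon)D_n,\qquad a=\theta\log D,\qquad d=(1+\varepsilon)D.$$
Define two distributions $F_\pm$ by
\begin{equation}\label{pair}
q_\pm(t)=\theta\log t\pm(1-\varepsilon)\mathbf 1_{t>d}\int_d^t\big(\bar b(d)+\bar b(s)\big)\frac{ds}s.
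\end{equation}
Their coefficients are $\theta\pm(1-\varepsilon)\bar b(d)$, and they satisfy $|b_\pm|\le(1-\varepsilon)\bar b$ on $[1,\infty)$. Thus they belong to $\cF$ for large $n$. They satisfy (ii) with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. To obtain (i), we shall hide their difference by a very small change of $F_+$ at depths below $D$.

We work with $\log X$ and $\log Y$. Let $\mu$ be the difference of the laws of $\log X$ under $F_+$ and $F_-$. It is supported on $[a+w_1,\infty)$, where $w_1=\theta\log(1+\varepsilon)$. Below $a+w_1$, both laws have the density $f(w)=\alpha\exp(\alpha w-e^{\alpha w})$. Let $g$ be the ${\cal N}(0,\sigma^2)$ density and $g_-$ the density of $\log Y$ under $F_-$. We claim that, for large $n$, every $\phi\in L^2(g_-)$ and $\psi=\phi*g$ satisfy
\begin{equation}\label{key}
\int|\psi|\,d|\mu|\le e^{-cD}\Big(\int_{-\infty}^a|\psi|f+n^{-1/2}\|\phi\|_{L^2(g_-)}\Big).
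\end{equation}
Steps 1 to 3 prove this. In them we suppose that $\psi\not\equiv0$ and that the bracket equals one.

\medskip
{\it Step 1: a filter that makes $\psi$ small.} In $g_-(u)\ge\int_{-\infty}^af(w)g(u-w)dw$, restrict $w$ to $[u-1,u]$ if $u<0$ and to $[0,1]$ if $u\ge0$. This gives
\begin{equation}\label{weight}
\frac1{g_-(u)}\le Ce^{-\alpha u}+Ce^{u^2/(2\sigma^2)}\mathbf 1_{u\ge0}\le Ce^{-\alpha u}+C\int_0^\infty e^{2xu-2\sigma^2x^2}dx.
\end{equation}
By the Cauchy--Schwarz inequality, $\psi$ is entire and
\begin{equation}\label{crude}
|\psi(w)|\le C\sqrt n\,e^{C|w|^2}\qquad(w\in\mathbb C).
\end{equation}
Similarly, $(|\phi|*g)(w)\le C\sqrt n\,e^{-\alpha w/2}$ for $w\le0$, which justifies the interchanges of integrals below.

Take $B$, $l$ and $\delta$ from Lemma~\ref{obstacle}(iii), and let $B_n(z)=B(\sigma z/\sqrt L)^{\lceil L/l\rceil}$. For large $n$,
\begin{align}
|B_n(z)|^2&\le\min\big(1,\ n^{-1-\delta}e^{\sigma^2|z|^2}\big)&&(x\ge-\alpha-1),\label{B1}\\
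|B_n(z)|&\ge e^{-m/|z|}&&(|z|\ge C\sqrt L),\label{B2}
\end{align}
and $|B_n(z)^{\pm1}-1|\le CL^{3/2}/|z|$ for $|z|\ge L^2$. The rational functions $B_n$ and $1/B_n$ are the Laplace transforms of locally finite complex measures $\beta$ and $\beta'$ on $[0,\infty)$. Each is a unit mass at $0$ plus a density, and $\beta*\beta'$ is the unit mass at $0$.

Apply Plancherel's theorem to $B_n-1$ on the line $x=-\alpha-1$, and to $1/B_n-1$ on a line $x\ge C\sqrt L$. With the Cauchy--Schwarz inequality, this gives
$$\int e^{\alpha s}d|\beta|(s)\le CL,\qquad|\beta'|([0,w])\le CLe^{xw+m/x}.$$
Let $r=L^{2/5}$. For $0<w\le r$ we may take $x=\sqrt{m/w}$, so that
\begin{equation}\label{inverse}
|\beta'|([0,w])\le CLe^{2\sqrt{mw}}.
\end{equation}
Next, $(\psi*\beta)(w)=\int\phi(u)k(u-w)du$ with $k(u)=\int g(u+s)\beta(ds)$. Since $\int e^{zu}k(u)du=B_n(z)e^{\sigma^2z^2/2}$, Plancherel's theorem yields, for $x\ge-\alpha$,
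$$\int|k(u-w)|^2e^{2xu}du=\frac{e^{2xw}}{2\pi}\int|B_n(x+iy)|^2e^{\sigma^2(x^2-y^2)}dy.$$
By (\ref{weight}) and (\ref{B1}), for $0\le w\le r$,
$$\int\frac{|k(u-w)|^2}{g_-(u)}du\le C\int\min(n^{-1-\delta},e^{-\sigma^2y^2})\,dy+C\iint_{x>0}e^{2xr}\min(n^{-1-\delta},e^{-\sigma^2|z|^2})\,dx\,dy.$$
This is $n^{-1-\delta+o(1)}$ because $r=o(\sqrt L)$. Hence $|\psi*\beta|\le1$ on $[0,r]$.

Split $\psi=\psi_-+\psi_+$ into its parts on $(-\infty,0)$ and on $[0,\infty)$. We have $\int e^{\alpha w}|\psi_-(w)|dw\le C$, so $\int_0^r|\psi_-*\beta|\le CL$ and therefore $\int_0^r|\psi_+*\beta|\le CL$. Convolving with $\beta'$ and using (\ref{inverse}), we find
\begin{equation}\label{growth}
\int_0^w|\psi|\le CL^2e^{2\sqrt{mw}}\qquad(0\le w\le r).
\end{equation}

{\it Step 2: two applications of the maximum principle.} The function
$$V(w)=\log\int_0^{1/L}|\psi(w-s)|\,ds$$
is continuous and subharmonic on $\mathbb C$, as the logarithm of an integral of moduli of entire functions. Our normalization gives
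\begin{equation}\label{slit}
V(w)\le e^{\alpha w}-\alpha w+C\qquad(w\le a).
\end{equation}
Together with (\ref{growth}), this shows that $V(w)\le2\sqrt m\re\sqrt w+Cr$ on $[-r,r]$. By (\ref{crude}), $V\le CL$ on $|w|=r$. In the upper or lower half-disc of radius $r$, the semicircle has harmonic measure at most $C|w|/r$ at $w$. With $r_1=L^{1/10}$, we have $Lr_1/r=L^{7/10}=o(D)$, and so
$$V(w)\le2\sqrt m\re\sqrt w+o(D)\qquad(|w|\le2r_1).$$
Now consider $V(a+w)-D\Psi(w)$, which is subharmonic in the disc $|w|<r_1$ slit along $(-r_1,0]$. On the slit it is at most $o(D)$, by (\ref{slit}) and (\ref{Psi}). On the circle it is at most $2\sqrt{ma}+o(D)$, by (\ref{sqrt}), (\ref{Psi}) and $D\sqrt{\alpha/\pi}=\sqrt m$. The circle has harmonic measure at most $C\sqrt{|w|/r_1}$ at $w$, and $a=o(r_1)$. Therefore
\begin{equation}\label{BW}
V(a+w)\le D\Psi(w)+o(D)(1+\sqrt w)\qquad(0\le w\le r_1).
\end{equation}

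{\it Step 3: proof of (\ref{key}).} The densities of $\log X$ under $F_\pm$ are at most $CH_\pm e^{-H_\pm}$, with $H_\pm$ evaluated at $e^w$. By (\ref{RV}), the density of $|\mu|$ at $a+w$ is thus at most $\exp\{-(1-o(1))De^{\alpha_nw}\}$. For $w\ge w_1$, we have
$$V(a+w)-(1-o(1))De^{\alpha_nw}\le-cD(1+w).$$
This follows from (\ref{BW}) and (\ref{Psi}) when $w\le r_1$, and from (\ref{crude}) when $w>r_1$. Summing over consecutive intervals of length $1/L$ gives (\ref{key}).

\medskip
{\it Step 4: the perturbation.} By (\ref{key}), the linear form $(\psi,n^{-1/2}\phi)\mapsto-\int\psi\,d\mu$ has norm at most $e^{-cD}$ on a subspace of $L^1((-\infty,a],f)\oplus L^2(g_-)$. The Hahn--Banach theorem provides a real function $h$ supported on $(-\infty,a]$, with $\|h\|_\infty\le e^{-cD}$, such that
$$\Big\|\frac{(\mu+hf)*g}{g_-}\Big\|_{L^2(g_-)}\le n^{-1/2}e^{-cD}.$$
As $\mu$ has total mass zero, $|\int hf|\le n^{-1/2}e^{-cD}$. Subtract a constant from $h$ on $(-\infty,a]$ so that $\int hf=0$. Since $(f\mathbf 1_{(-\infty,a]})*g\le g_-$, the bounds on $\|h\|_\infty$ and on the displayed norm grow by a factor of at most $3$.

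Let $F_n^-=F_-$, and obtain $F_n^+$ from $F_+$ by adding $hf$ to the density of $\log X$. The $\chi^2$-divergence between the two laws of the sample is at most $(1+9e^{-2cD}/n)^n-1\to0$. This proves (i).

The quantiles of depth at least $D$ have not changed, so (ii) still holds. On $(-\infty,a]$, the density and the survival function of $\log X$ have both been multiplied by $1+O(e^{-cD})$. Hence $q(t)=\theta\log t+O(e^{-cD})$ and $tq'(t)=\theta+O(e^{-cD})$ almost everywhere on $[1,D]$. Since $e^{-cD}=o(\bar b(D))$, we have $F_n^+\in\cF$ for large $n$. \cqfd

\noindent{\bf Proof of Theorem~\ref{reduced}.} The distribution belongs to a class $\cF$ with $\bar b(t)=t^{\rho/2}$. Thus $\widehat d/D_n\to1$ and (\ref{recover}) holds on events of probability tending to one. The right-hand side of (\ref{recover}) is $o(|b(D_n)|)$. By Potter's bounds and dominated convergence,
\begin{equation}\label{second}
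q(s\widehat d\,)-q(\widehat d\,)=\theta\log s+b(D_n)\{K_\rho(s)+o(1)\}\qquad\mbox{uniformly in }s\ge1/8.
\end{equation}
The increments $J_i=\widehat q(2^{-i}\widehat d\,)-\widehat q(2^{-i-1}\widehat d\,)$, $i=0,1,2$, therefore satisfy
$$J_i=\theta\log2-b(D_n)\{2^{-i\rho}K_\rho(1/2)+o(1)\}.$$
The system (\ref{interp}) reads $J_i=\widehat\theta_n\log2-\widehat b_n2^{-i\widehat\rho_n}K_{\widehat\rho_n}(1/2)$. Its solution satisfies
$$2^{-\widehat\rho_n}=\frac{J_2-J_1}{J_1-J_0}\to2^{-\rho}.$$
Then $J_1-J_0$ gives $\widehat b_n\sim b(D_n)$, and $J_0$ gives $\widehat\theta_n-\theta=o(b(D_n))$. Finally, $\sup_{s\ge1}|K_{\widehat\rho_n}(s)-K_\rho(s)|\le|1/\widehat\rho_n-1/\rho|\to0$, and (\ref{second}) with $s=\widehat\tau$ completes the proof. \cqfd

\noindent{\bf Proof of Theorem~\ref{general}.} Write $d=d_n$ and $T=T_n$, and take $1/c_1\ge88(36\theta_1+33)$. By Lemma~\ref{moments}(i), $\Lambda_F(2x)-\Lambda_F(x)\to\theta\log2$ uniformly over $\cF$. By Markov's inequality, the true pair $(F,U)$ thus satisfies (\ref{conf2}) with probability at least $1-n^{-1/10}$ for large $n$. We argue on this event.

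In case (a), put $F_1=F$, $F_2=G$ and $s=0$. In case (b), let $\sigma'$ be the parameter of $U'$ and $s=|\sigma^2-\sigma'^2|$. Label $F$ and $G$ as $F_1$ and $F_2$ so that $F_1$ goes with the larger variance. In both cases, set
$$M_1(z)=M_{F_1}(z)e^{sz^2/2},\qquad M_2=M_{F_2},\qquad\Lambda_i(x)=x^{-1}\log M_i(x).$$
Each $M_i$ is the transform of a probability distribution on $(0,\infty)$. By (\ref{conf2}), the mean of $|M_1(iy)-M_2(iy)|$ over $[-T,T]$ is at most $2n^{-3/20}$. This difference is therefore at most $n^{-1/8}$ on $[-T,T]$, outside a set of measure $o(1)$.

Let $L^{1/4}\le x\le4d$ and consider the strip $0<\re z<2x$. Seen from $x$, its left side has harmonic density $1/\{4x\cosh(\pi y/(2x))\}$. The set where $|M_1-M_2|\le n^{-1/8}$ thus has harmonic measure at least $\min(T/x,1)/11\ge d/(11c_1L)$. By subharmonicity and (\ref{conf2}),
\begin{align*}
|M_1(x)-M_2(x)|&\le2\max_iM_i(2x)^{1/2}\,e^{-d/(88c_1)}\\
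&\le2\max_iM_i(x)\,\exp\{4\theta_1d+sx^2/2-d/(88c_1)\}.
\end{align*}
Hence, in this range of $x$,
\begin{equation}\label{stable}
sx^2/2\le32(\theta_1+1)d\quad\Longrightarrow\quad\Lambda_1(x)-\Lambda_2(x)=O(e^{-d}).
\end{equation}
We claim that $sd\le4(\theta_1+1)$. Otherwise we are in case (b), where $d$ is of order $L^{3/4}$, and $x_0=\max\{2L^{1/4},4(\theta_1+1)/s\}\le d$. Then (\ref{stable}) applies at $x_0$ and at $x_0/2$. But $\Lambda_1(x_0)-\Lambda_1(x_0/2)\ge sx_0/4\ge\theta_1+1$, whereas $\Lambda_2(x_0)-\Lambda_2(x_0/2)\le\theta_1$. This is a contradiction.

So (\ref{stable}) applies throughout $[d,4d]$. With Lemma~\ref{moments}(i), it gives on this interval
$$\Lambda_G(x)=\gamma_\theta(x)+\log\ell(d)\pm sx/2+O(\bar b(d)).$$
The contrast $\varphi\mapsto3\varphi(2d)-2\varphi(d)-\varphi(4d)$ vanishes on affine functions. Moreover, $\partial_\vartheta\gamma_\vartheta(x)=(\Gamma'/\Gamma)(1+\vartheta x)$ is strictly concave in $x$ and equals $\log(\vartheta x)+o(1)$. The contrast of $\gamma_\vartheta$ is thus strictly increasing in $\vartheta>0$, with derivative tending to $\log2$ locally uniformly. It follows that (\ref{fit}) has a unique solution and that $\check\theta_n-\theta=O(\bar b(d))$.

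Applying $\varphi\mapsto2\varphi(d)-\varphi(2d)$ to (\ref{fit}) then gives $\log\check\ell_n+\check\theta_n\log d=q(d)+O(\bar b(d))$. Integrating $(\check\theta_n-\theta-b(t))/t$ from $d$ to $\log(1/p)$ concludes the proof. \cqfd

\section*{Appendix}

We use two classical facts (Armitage and Gardiner, 2001, Chapters 3 and 5). First, the lower semicontinuous regularization of an infimum of nonnegative superharmonic functions is superharmonic. Second, if $v\ge0$ is superharmonic on a half-plane and $\mathcal K'$ is a compact subset, the balayage of $v$ onto $\mathcal K'$ is the Green potential of a finite measure on $\mathcal K'$. It is at most $v$, and equals $v$ in the interior of $\mathcal K'$.

\begin{lem}\label{obstacle}
Let $\varepsilon>0$.
\begin{description}
\item[(i)] $2/3\le\kappa\le4/3$.
\item[(ii)] There is $R$ such that every $v$ admissible in (\ref{kappa}) satisfies $v(z)\ge(1-\varepsilon)(\kappa/\pi)\re(1/z)$ for $\re z>0$, $|z|\ge R$.
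\item[(iii)] There are $\delta,l>0$ and a rational function $B$ with $B(\infty)=1$ such that $u=-l^{-1}\log|B|$ satisfies
$$u(z)\ge\tfrac12(1+\delta-|z|^2)_+\quad(\re z\ge-\delta),\qquad u(z)\le\frac{(1+\varepsilon)\kappa}{\pi|z|}\quad(|z|\mbox{ large}).$$
\end{description}
\end{lem}

\noindent{\bf Proof.} The harmonic measure of $[-i,i]$ in the right half-plane is at least $1/2$ on the unit half-disc, so it is admissible. Since the obstacle is continuous, the regularized infimum $v_*$ of all admissible functions is admissible. By minimality and Poisson modification, $v_*$ is harmonic for $|z|>1$. It is dominated by the harmonic measure above, so it tends to $0$ at infinity and at the points $iy$ with $|y|>1$. Reflection in the imaginary axis and expansion at infinity give
$$v_*(z)=\{\kappa/\pi+O(1/|z|)\}\re(1/z),$$
where the coefficient is identified by (\ref{kappa}). This proves (ii).

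The function $v_*$ dominates the Poisson integral of $(1-y^2)_+/2$, whence $\kappa\ge\int_{-1}^1(1-y^2)\,dy/2=2/3$. On the unit half-disc,
$$|z+\tfrac12|^2(1-|z|^2)\le\tfrac14(x+\tfrac54)^2\le\tfrac{27}{32}(x+\tfrac12).$$
Thus $\frac{27}{64}\re\{1/(z+\frac12)\}$ is admissible and $\kappa\le27\pi/64<4/3$. This proves (i).

For (iii), choose $\delta<1/10$ so that $s=\sqrt{1+10\delta}$ satisfies $s^3<1+\varepsilon$. On the half-plane $x>-3\delta$, let $v_\delta(z)=s^2v_*((z+3\delta)/s)$. On $\mathcal K=\{x\ge-\delta,\ |z|^2\le1+\delta\}$,
$$v_\delta(z)\ge(s^2-|z+3\delta|^2)/2\ge(1+2\delta-|z|^2)/2.$$
The balayage of $v_\delta$ onto $\mathcal K'=\{x\ge-2\delta,\ |z|\le2\}$ has the form
$$P\nu(z)=\int\log\Big|\frac{z+\bar\zeta+6\delta}{z-\zeta}\Big|\,d\nu(\zeta),$$
and equals $v_\delta$ on $\mathcal K$. Letting $x\to+\infty$ in $xP\nu(x)\le xv_\delta(x)$ gives $\int(2\re\zeta+6\delta)\,d\nu\le s^3\kappa/\pi$.

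Approximate $\nu$ weakly, as $l\to\infty$, by measures $\nu_l$ which put mass $1/l$ at finitely many points $\zeta_i\in\mathcal K'$. The kernel is nonnegative and lower semicontinuous, so $\liminf P\nu_l(z_l)\ge P\nu(z)$ whenever $z_l\to z\in\mathcal K$. By compactness, $P\nu_l(z)\ge(1+\delta-|z|^2)/2$ on $\mathcal K$ for large $l$. Take
$$B(z)=\prod_i\frac{z-\zeta_i}{z+\bar\zeta_i+6\delta}.$$
Then $u=P\nu_l\ge0$ for $x>-3\delta$, which gives the first inequality. At infinity,
$$u(z)=\re(1/z)\int(2\re\zeta+6\delta)\,d\nu_l+O(|z|^{-2}),$$
which gives the second one when $l$ is large. \cqfd

\section*{References}
\begin{description}\small
\item Armitage, D.H., Gardiner, S.J. (2001). {\it Classical Potential Theory}. Springer.
\item Belomestny, D., Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 36--67.
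\item Brenner Miguel, S., Comte, F., Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. {\it Electron. J. Statist.} 15, 3551--3573.
\item Carpentier, A., Delattre, S., Roquain, E., Verzelen, N. (2021). Estimating minimum effect with outlier selection. {\it Ann. Statist.} 49, 272--294.
\item Dattner, I., Rei\ss, M., Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. {\it Bernoulli} 22, 143--192.
\item de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. {\it Extremes} 19, 661--686.
\item Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008). Bias-reduced extreme quantile estimators of Weibull tail-distributions. {\it J. Statist. Plann. Inference} 138, 1389--1401. arXiv:1103.6204.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} 16, 1390--1420.
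\item Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} 19, 633--667.
\item El Methni, J., Girard, S. (2022). A refined extreme quantiles estimator of Weibull tail-distributions. HAL: hal-03910631.
\item Gardes, L., Girard, S. (2005). Estimating extreme quantiles of Weibull tail-distributions. {\it Comm. Statist. Theory Methods} 34, 1065--1080.
\item Goldenshluger, A., Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\it Statist. Probab. Lett.} 68, 39--49.
\item Hall, P., Lahiri, S.N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. {\it Ann. Statist.} 36, 2110--2134.
\item Leng, X., Peng, L., Wang, X., Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. {\it Extremes} 22, 71--96.
\item Mhaskar, H.N., Saff, E.B. (1985). Where does the sup norm of a weighted polynomial live? {\it Constr. Approx.} 1, 71--91.
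\item Morozov, V. (2023). Inference on extreme quantiles of unobserved individual heterogeneity. arXiv:2210.08524.
\item Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Potter, K.W., Walker, J.F. (1981). A model of discontinuous measurement error and its effects on the probability distribution of flood discharge measurements. {\it Water Resour. Res.} 17, 1505--1509.
\item Qi, J. (2026). Shape without scale: an identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384.
\item Yue, W., Martinez Hernandez, I., Tawn, J.A., Towe, R., Varty, Z. (2026). Extreme value inference with measurement error: application to earthquake magnitudes. arXiv:2611.27897.
\end{description}

\end{document}
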